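# The Power of Contrast without a Data Model: Structure and Efficient Learning under Random Masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for contrastive learning usually posit a generative model, such as a low-rank signal with independent noise, or assume that an optimal encoder can be represented and found. We show that under random masking one quantity can replace both assumptions: the information $R$ shared by the two views. For an arbitrary distribution on strings of $d$ tokens from an alphabet of size $q$, (i) the information between two random halves equals, within a factor of five, the cost of the best description of the data as a latent signal with independent noise; (ii) once the views are shrunk by any fixed fraction, the optimal InfoNCE critic among all functions can be learned to error $\varepsilon$ with $(dq)^{O(R/\varepsilon)}$ samples and time; (iii) $e^{O(R/\varepsilon)}$ labels then suffice for any downstream task that survives masking. The main step is that every distribution with dual total correlation at most $R$ can be learned in time $(dq)^{O(R/\varepsilon)}$. This exponent is optimal even for estimators with unlimited computation.

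## 1 Introduction

Contrastive learning trains a critic to recognize whether two views come from the same sample. Ji et al. (2023) explained why this works for random masks. If the data are a low-rank signal plus noise with diagonal covariance, and the encoder is linear, then contrasting complementary views deletes the diagonal of the covariance matrix and removes the noise.

Their explanation leaves two questions. *Is "signal plus independent noise" a convenient example, or does masked contrast force this structure? Can the optimal nonlinear critic be learned efficiently when no model is given?* The second question also limits the general theory of contrastive learning, which shows that a nearly optimal critic is useful but does not produce one.

We answer both questions in terms of the information shared by the views. This is the quantity that the InfoNCE objective estimates, and a batch of size $K$ registers at most $\log K$ nats of it. We prove that bounded shared information forces a latent structure, with bounds that are linear and independent of the dimension. We then use this structure to learn the optimal critic. In particular, for every data distribution:

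> If no critic can find the positive among $K$ candidates with probability above $\delta$, then, for views that are one percent smaller, the optimal critic can be learned to error $O(\delta)+\varepsilon$ in time $(dq)^{O((\log K)/\varepsilon)}$.

No generative model, incoherence, separation, smoothness or encoder class is assumed.

### 1.1 Related Works

Feature learning from masked or paired views has been analyzed in specific models, including sparse coding (Wen and Li, 2021), spiked models (Ji et al., 2023; Medina Moreira et al., 2026) and hierarchical grammars (Korchinski et al., 2026). For general distributions, Tosh et al. (2021), HaoChen et al. (2021) and Lin and Mei (2025) bound downstream error through the contrastive loss. These bounds require a function class containing a good solution and a way to optimize over it. Saunshi et al. (2022) show that ignoring the function class can make such guarantees vacuous. Our downstream bound combines the new learning theorem with the landmark argument of Tosh et al. (2021).

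Dual total correlation (DTC) is due to Han (1978). The closest structure theorem is that of Austin (2020), which builds on conditioning arguments related to those of Raghavendra and Tan (2012). It writes any distribution as a low-information mixture whose components are within normalized transportation distance $O((\mathrm{DTC}/d)^{1/3})$ of product distributions. We obtain a linear bound in relative entropy on all coordinates. The entropy curve in our proof also appears in the analysis of masked diffusion (Chen et al., 2025), where the conditional marginals are supplied by an oracle.

Mixtures of $k$ product distributions have DTC at most $\log k$. Feldman et al. (2008) and Chen and Moitra (2019) learn them in time $d^{O(k^3)}$ and $d^{O(k^2)}$. They have only $kdq$ parameters, and Theorem 3.5 shows that our class is far larger. To our knowledge, no efficient learner was known under a bound on DTC alone.

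Our algorithm adapts several known ideas. Its first stage is a self-normalized form of the difference-of-pairs filter of Diakonikolas et al. (2022). Its second stage keeps few excitations around a product vector, as is common in quantum learning (e.g., Bakshi et al., 2025). Its last stage fits a positive semidefinite density model (Rudi and Ciliberto, 2021). A crude list followed by such a fit has been used for Gaussian mixtures (arXiv:2612.38154). For the robustness of maximum likelihood on convex models, see Baraud and Birgé (2018).

### 1.2 Outline

Section 2 defines the task. Section 3 gives the structure theorem, the algorithm and the lower bounds. Section 4 treats downstream tasks. All proofs are in the appendices.

### 1.3 Notations

Logarithms are natural, and $C,c>0$ are universal constants that may change between occurrences. For $x\in[q]^d$, with $d,q\ge2$, we write $x_S$ for its restriction to $S$ and $x_{-i}$ for all coordinates except $i$. Marginals of a law $P$ are written $P_S$. Let $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and define

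$$\mathrm{TC}(x)=\sum_iH(x_i)-H(x),\qquad \mathrm{DTC}(x)=H(x)-\sum_iH(x_i\mid x_{-i}).$$

Both are nonnegative, and their sum is $\mathcal N(x)=\sum_iI(x_i;x_{-i})$. We apply these symbols to laws as well as to random strings. Conditional versions are averaged over the conditioning variable. Running times count real arithmetic operations.

## 2 Setup

### 2.1 Masked Views and the Contrastive Task

The data follow an unknown law $P$ on $[q]^d$.

**Definition 2.1 (Random Masks).** Masks $(A,B)$ of rate $p\le1/2$ place each coordinate independently in $A$ with probability $p$, in $B$ with probability $p$, and otherwise in neither.

Rate $1/2$ gives the complementary masks of Ji et al. (2023). As in that work, all samples in a batch share the masks.

Draw masks, independent samples $x^1,\dots,x^K$ and a uniform index $j^\star$. The task is to identify $j^\star$ from the masks, the anchor $a=x^{j^\star}_A$ and the candidates $b_j=x^j_B$. A *critic* is any function $s(a,b)$, which may depend on the masks. It predicts $\pi^s_j\propto e^{s(a,b_j)}$ and has InfoNCE loss $-\mathbb E\log\pi^s_{j^\star}$ (Oord et al., 2018). For every $K$, this loss is minimized by

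$$s^\star(a,b)=\log\frac{P_{A\cup B}(a,b)}{P_A(a)P_B(b)},$$

whose prediction $\pi^\star$ is the posterior law of $j^\star$.

### 2.2 Contrastive Information

We use the following quantities in place of a data model.

**Definition 2.2.** For $x\sim P$ and masks of rate $p$, the *contrastive information* and its tail are

$$\mathcal I_p=\mathbb E\,s^\star(x_A,x_B)=\mathbb E_{A,B}\,I(x_A;x_B),\qquad \delta_p(R)=\Pr\{s^\star(x_A,x_B)>R\}.$$

The tail measures how often the task is easy. Given the anchor and masks, each negative satisfies $\mathbb Ee^{s^\star}=1$. With probability at least $1/2$, no negative scores above $\log 2K$. Hence the best possible accuracy $\mathrm{acc}_K$ with $K$ candidates satisfies

$$\delta_p(\log 2K)\le2\,\mathrm{acc}_K.\tag{1}$$

**Remark 2.3.** If the coordinates are independent given a latent variable $z$, then $\mathcal I_p\le I(x;z)$. For the spiked model of Ji et al. (2023) with Gaussian noise and any quantization of the coordinates, this is at most $\frac r2\log(1+\nu^2/\sigma_{\min}^2)$. Here $r$ is the rank, $\nu^2$ the signal variance and $\sigma^2_{\min}$ the smallest noise variance.

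Dependent noise is also covered. Suppose that, given $z$, the coordinates form unknown independent blocks of size at most $\ell$, with arbitrary laws inside the blocks. A block $U$ contributes at most $|A\cap U|\,|B\cap U|\log q$, so $\mathcal I_p\le I(x;z)+p^2\ell d\log q$.

## 3 Structure and Efficient Learning for Arbitrary Data

### 3.1 Contrastive Information and Latent Variables

A description of $x$ as a signal $z$ with independent noise has two costs. The signal carries $I(x;z)$ nats, and the noise is at relative entropy $\mathrm{TC}(x\mid z)$ from independence. Contrastive information determines their smallest sum.

**Theorem 3.1 (Latent Structure).** *For every law on $[q]^d$,*

$$\mathcal I_{1/2}\ \le\ \inf_z\,\{I(x;z)+\mathrm{TC}(x\mid z)\}\ \le\ 5\,\mathcal I_{1/2},$$

*where $z$ ranges over finite random variables jointly distributed with $x$. Moreover, there is a finite $z$ with*

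$$I(x;z)\le2\,\mathrm{DTC}(x),\qquad \mathcal N(x\mid z)\le4\,\mathrm{DTC}(x).\tag{2}$$

The theorem also compares contrast with autoencoding. For a stochastic encoder $x\mapsto z$ with its best prior and factorized decoder, the negative evidence lower bound is $H(x)+\mathrm{TC}(x\mid z)$. Thus $\mathcal I_{1/2}$ is, within a factor of five, the least possible sum of rate and excess loss for such an autoencoder.

A bound on the tail of the score can replace a bound on its mean.

**Proposition 3.2.** *Suppose $\delta=\delta_{1/2}(R)\le1/8$. There is a law $P_0$ with $\mathrm{TV}(P,P_0)\le4\delta$ such that, for every $T\subseteq[d]$,*

$$\mathrm{KL}(P_0\,\|\,P_T\otimes P_{T^c})\le2R+17.$$

*In particular, $P_0$ has $\mathcal I_{1/2}\le2R+17$.*

Both results are proved in Appendix A.1.

### 3.2 From Diagonal Deletion to an Algorithm

The latent variable in Theorem 3.1 is built from unknown conditional laws of $P$. We locate its components with a higher-order form of diagonal deletion.

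Identify strings with their one-hot encodings in $\{0,1\}^{dq}$. For two strings $x,x'$, put $v=x-x'$. For a uniform subset $A$, let $v^A$ be $v$ with the blocks outside $A$ negated. This is the difference of the mismatched strings $(x_A,x'_{A^c})$ and $(x'_A,x_{A^c})$. For an integer $t\ge1$ and $\Lambda\ge1$, define

$$\Phi(v)=v^{\otimes t}(v^{\otimes t})^\top,\qquad G_\Lambda(x,x')=\Phi(v)-\Lambda\,\mathbb E_A\Phi(v^A).$$

The average over $A$ keeps exactly the entries in which each of the $d$ coordinates occurs an even number of times. For $t=\Lambda=1$, the matrix $G_\Lambda$ is $vv^\top$ with its diagonal blocks deleted.

For a set $S$ of strings and independent $x,x'\sim P$, consider the convex contrastive loss

$$\mathcal L_{S,\Lambda}(M)=\mathbb E\Big[1_S(x)1_S(x')\log\big(1+e^{-\langle M,G_\Lambda(x,x')\rangle}\big)\Big]+\lambda\|M\|_F^2,\qquad M\succeq0,\tag{3}$$

where $\lambda=(4\Gamma)^{-2}$ and $\Gamma=\Lambda(2dq)^{2t}$. We say that $M$ *accepts* $(x,x')$ if $\langle M,G_\Lambda(x,x')\rangle\le0$.

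**Procedure Prototype$(t)$.** Set $J=1+\lceil\log_2\log_2d\rceil$ and $S_0=[q]^d$. For $j=1,\dots,J$:

1. Obtain $M_j$ by stochastic gradient descent on (3), with $S=S_{j-1}$ and $\Lambda=\Lambda_j=2^{J-j+4}e^{2t}$.
2. Draw a fresh pivot $c_j\sim P$.
3. Set $S_j=\{x\in S_{j-1}:M_j\text{ accepts }(c_j,x)\}$.

Return the product of the empirical marginals of fresh samples that fall in $S_J$, or the uniform law if there are none.

**The learner.** Given $R$ and $\varepsilon$, set $D=\lceil32R/\varepsilon\rceil$.

1. For each $t\le D$, run Prototype$(t)$ independently $(dq)^{O(t)}\log(2/\varepsilon)$ times.
2. Let $V$ be spanned by the constant function and, for each returned product $\hat Q$, the functions
$$x\mapsto1\{x_U=\alpha\}\prod_{i\notin U}\sqrt{\hat Q_i(x_i)},\qquad |U|\le D,\ \alpha\in[q]^U.\tag{4}$$
3. Let $\psi=(\psi_1,\dots,\psi_N)$ be an orthonormal basis of $V$ under counting measure. On fresh samples, maximize the likelihood over
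$$\mathcal F=\{x\mapsto\psi(x)^\top\Sigma\,\psi(x):\ \Sigma\succeq0,\ \operatorname{tr}\Sigma=1\}.$$

**Theorem 3.3 (Learning under Bounded Dual Total Correlation).** *Let $R\ge1$ and $0<\varepsilon<1$. With $(dq)^{O(R/\varepsilon)}$ samples and time, one can compute a positive law $\hat f$ such that, for every $P$ on $[q]^d$,*

$$\mathbb E\,\mathrm{Hel}^2(P,\hat f)\le C\inf_{P_0:\ \mathrm{DTC}(P_0)\le R}\mathrm{Hel}^2(P,P_0)+\varepsilon.$$

*Every marginal probability of $\hat f$ can be evaluated within the same time bound.*

The proof is in Appendix A.2. The components in Theorem 3.1 need not be close to products in total variation, so finding prototypes is not enough. The second bound in (2) shows that the square root of a typical component lies near the span of (4).

### 3.3 Recovery of the Optimal Critic

Contrastive information does not bound DTC. A single parity check on $d$ bits has $\mathcal I_{1/2}\le\log2$ and $\mathrm{DTC}=(d-1)\log2$. It does bound the DTC that remains after a small fraction of the coordinates is erased. This gives our main result.

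**Theorem 3.4 (Recovery of the Optimal Critic, Upper Bound).** *Let $0<p\le1/2$, $R\ge1$ and $0<\gamma,\varepsilon<1$. With*

$$(dq)^{O(R/(\gamma\varepsilon))}$$

*unlabeled samples and time, one can compute a critic $\hat s$ for masks of rate $(1-\gamma)p$ that can be evaluated within the same bound. For every law $P$ and every batch size $K$,*

$$\mathbb E\,\mathrm{Hel}^2(\pi^{\hat s},\pi^\star)\le C\delta_p(R)+\varepsilon.$$

*If $\mathcal I_p\le R$, the term $C\delta_p(R)$ can be dropped.*

The proof is in Appendix A.3. The expectation covers the training sample and the test batch. Combining the theorem with (1) gives the statement in the introduction.

For fixed $\gamma$ and $\varepsilon$, the cost is polynomial when $R$ is bounded and quasi-polynomial when $R=O(\log d)$. The bound also controls the loss. If $\pi^{\hat s}$ is mixed with the uniform prediction at weight $\varepsilon$, its excess InfoNCE loss is $O((\delta_p(R)+\varepsilon)\log(2K/\varepsilon))$, by (F1) in Appendix C.

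### 3.4 Lower Bounds

A statistical query of tolerance $\tau$ returns $\mathbb E_P\phi$ to within $\tau$, for a function $\phi$ with values in $[-1,1]$.

**Theorem 3.5 (Lower Bounds).**

*(a) Let $R\ge1$, $\varepsilon\le c$ and $d\ge(R/\varepsilon)^2$. Any estimator with $\mathbb E\,\mathrm{Hel}^2(P,\hat f)\le\varepsilon$ for all $P$ with $\mathrm{DTC}(P)\le R$ needs at least $(dq)^{cR/\varepsilon}$ samples.*

*(b) Let $R\ge C$ and $d\ge CR^2$. Take masks of rate $1/4$ and $K=2$. There is a family of binary laws with $\mathcal I_{1/2}\le R$ on which the optimal critic has accuracy at least $0.9$. Any algorithm making at most $d^{cR}$ statistical queries of tolerance $d^{-cR}$ has expected accuracy at most $0.6$ on some member.*

The proof is in Appendix A.4. In the range of part (a), the running time in Theorem 3.3 is polynomial in the smallest possible sample size. Part (b) shows that, at constant accuracy, no statistical query algorithm improves the order of the exponent in Theorem 3.4.

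## 4 Downstream Tasks and the Role of Labeled Data

Let $y\in[-1,1]$ be any label jointly distributed with $x$. Given labeled samples $(x^j,y^j)_{j\le m}$ and a test input $x$, draw masks of rate $(1-\gamma)p$ and predict

$$\hat y(x)=\sum_{j=1}^m\hat\pi_j(x)\,y^j,\qquad \hat\pi_j(x)\propto e^{\hat s(x_A,x^j_B)}.$$

This is a linear probe on the representation $\hat\pi(x)\in\mathbb R^m$, which does not depend on the labels. The Bayes risk lost by masking is

$$\mathrm{gap}(y)=\mathbb E\big(\mathbb E[y\mid x]-\mathbb E[y\mid x_A]\big)^2.$$

**Theorem 4.1 (Excess Risk for Downstream Tasks).** *The critic in Theorem 3.4 can be chosen so that, for every $P$, every label and every $m\ge e^{CR/\varepsilon}$,*

$$\mathbb E(\hat y(x)-y)^2-\mathbb E(\mathbb E[y\mid x]-y)^2\le4\,\mathrm{gap}(y)+C\delta_p(R)+\varepsilon.$$

*If $\mathcal I_p\le R$, the term $C\delta_p(R)$ can be dropped.*

The proof is in Appendix B. The benchmark is the Bayes predictor on the unmasked input. The number of labels does not depend on $d$, on $q$ or on the complexity of that predictor.

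## 5 Conclusion

Under random masking, the information shared by two views controls both the latent structure of the data and the cost of learning the optimal critic. Approximate independence of the noise follows from a bound on this information and need not be assumed.

The guarantees say little when the views nearly always identify each other, as large crops of natural images often do. Our learner is also a specific procedure built from convex programs, and we do not claim that gradient descent on a standard network matches it. The best dependence on $\gamma$ and $\varepsilon$ in Theorem 3.4 remains open.

## Appendix A. Omitted Proofs for Section 3

The standard facts (F1)–(F6) are collected in Appendix C.

### A.1 Proofs for Section 3.1

Let $S$ contain each coordinate independently with probability $u$, and put $e(u)=\mathbb E_SH(x_S)$. This is a polynomial with $e(0)=0$ and

$$e'(u)=\sum_i\mathbb E_SH(x_i\mid x_{S\setminus i}).$$

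Conditioning reduces entropy, so $\omega=-e''\ge0$. Taylor's formula gives

$$\mathcal I_{1/2}=2e(\tfrac12)-e(1)=\int_0^1\min(u,1-u)\,\omega(u)\,du,\qquad e(w)-we'(w)=\int_0^wu\,\omega(u)\,du.\tag{5}$$

At $w=1$ the second expression is $\mathrm{DTC}(x)$. In particular, $\mathcal I_{1/2}\le\mathrm{DTC}(x)$.

**Proof of Theorem 3.1.** For any $z$ and any partition $(A,B)$,

$$I(x_A;x_B)\le I(x;z)+I(x_A;x_B\mid z)\le I(x;z)+\mathrm{TC}(x\mid z).$$

This proves the lower bound.

For the other bounds, let $A$ be uniform and $B=A^c$. Given $(x,A)$, independently draw $\tilde x_B$ from the conditional law of $x_B$ given $x_A$, and $\tilde x_A$ from the conditional law of $x_A$ given $x_B$. Set $z=(A,\tilde x_A,\tilde x_B)$. For fixed $A$, both $(x_A,\tilde x_B)$ and $(\tilde x_A,x_B)$ have law $P$.

*Step 1. Bound the information in $z$.* For fixed $A$, conditional independence gives

$$I(x;\tilde x_A,\tilde x_B)\le I(x;\tilde x_A)+I(x;\tilde x_B)=2I(x_A;x_B).$$

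Thus $I(x;z)\le2\mathcal I_{1/2}\le2\,\mathrm{DTC}(x)$.

*Step 2. Bound the total correlation.* For fixed $A$ and $i\in A$, we have $H(x_i\mid\tilde x_B)=H(x_i\mid x_B)$. Given $i\in A$, the set $B$ is uniform in $[d]\setminus\{i\}$. The case $i\in B$ is symmetric, so

$$\sum_iH(x_i\mid z)\le e'(\tfrac12).\tag{6}$$

Concavity gives $e'(\frac12)\le2e(\frac12)$. Therefore

$$\mathrm{TC}(x\mid z)\le e'(\tfrac12)-e(1)+I(x;z)\le3\mathcal I_{1/2}.$$

*Step 3. Bound $\mathcal N$.* Fix $A$ and $i\in A$. Given $x_{-i}$, the variable $\tilde x_A$ is independent of $(x_i,\tilde x_B)$. Also,

$$I(x_i;\tilde x_B\mid x_{-i})\le H(\tilde x_B\mid x_{A\setminus i})-H(\tilde x_B\mid x_A)=H(x_i\mid x_{A\setminus i})-H(x_i\mid x_{-i}).$$

Averaging and summing gives $\sum_iH(x_i\mid x_{-i},z)\ge2e'(1)-e'(\frac12)$. Together with (5) and (6),

$$\mathcal N(x\mid z)\le2\big(e'(\tfrac12)-e'(1)\big)=2\int_{1/2}^1\omega(u)\,du\le4\,\mathrm{DTC}(x).\qquad\blacksquare$$

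**Proof of Proposition 3.2.** Write $s_T(x)=\log\frac{P(x)}{P_T(x_T)P_{T^c}(x_{T^c})}$. For sets $A,T$, label the cells $A\cap T$, $T\setminus A$, $A\setminus T$ and $(A\cup T)^c$ by $1,2,3,4$. Then

$$e^{s_T-s_A-s_{A\triangle T}}=\frac{P_{13}P_{14}/P_1}{P_{134}}\cdot\frac{P_{23}P_{24}/P_2}{P_{234}}\cdot\frac{P_{134}P_{234}/P_{34}}{P_{1234}}\cdot\frac{P_1P_2}{P_{12}}.$$

Each numerator is a probability mass function. By (F2), the variable $\xi_{A,T}=(s_T-s_A-s_{A\triangle T})_+$ satisfies $\mathbb E_P\,\xi_{A,T}\le4$.

Let $E$ be the set of $x$ with $\Pr_A\{s_A(x)>R\}\le1/4$ for uniform $A$. Markov's inequality gives $P(E^c)\le4\delta\le1/2$.

Fix $T$ and $x\in E$. Since $A\triangle T$ is also uniform, with probability at least $1/2$ both $s_A(x)$ and $s_{A\triangle T}(x)$ are at most $R$. Hence $(s_T(x)-2R)_+\le2\mathbb E_A\xi_{A,T}(x)$. For $P_0=P(\cdot\mid E)$ it follows that

$$\mathrm{KL}(P_0\|P_T\otimes P_{T^c})=\mathbb E_{P_0}s_T+\log\frac1{P(E)}\le2R+16+\log2.$$

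The last claim holds because mutual information is the least relative entropy to a law under which the two parts are independent. ∎

### A.2 Proofs for Section 3.2

Throughout, $h\in[-1,1]^{dq}$, and $h^2$ is its entrywise square.

**Lemma A.1 (One Contrastive Step).**

*(a) For every product law $Q$ and every $M\succeq0$, an independent pair from $Q$ is rejected with probability at most $1/\Lambda$.*

*(b) For every $S$, a run of $\mathrm{poly}(\Gamma)$ stochastic gradient steps on (3) succeeds with probability at least $1/2$. Success means that its output satisfies, for all $h$,*

$$\mathbb E\big[1_S(x)1_S(x')1\{\text{accepted}\}\langle h,x-x'\rangle^{2t}\big]\le2+2\Lambda(4t)^t\,\mathbb E\big[1_S(x)\langle h^2,x\rangle^t\big].\tag{7}$$

*Proof.* (a) Condition on the unordered pairs $\{x_i,x_i'\}$. The blocks of $v$ then have independent uniform signs. Hence the nonnegative variable $\langle M,\Phi(v)\rangle$ has conditional mean $\mathbb E_A\langle M,\Phi(v^A)\rangle$. Apply Markov's inequality.

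(b) Since $\mathcal L(0)\le\log2$, the minimizer lies in the ball $\|M\|_F\le\lambda^{-1/2}$. On this ball, stochastic gradients have norm $O(\Gamma)$. By (F5) and Markov's inequality, with probability at least $1/2$ we obtain $M$ in the ball with $\mathcal L(M)\le\min\mathcal L+\lambda$.

Let $W=\Phi(h)$, so that $\|W\|_F\le\Gamma$ and $|\langle W,G_\Lambda\rangle|\le\Gamma$. Put $\rho=(1+e^{\langle M,G_\Lambda\rangle})^{-1}$ and

$$Y=\mathbb E[1_S(x)1_S(x')\,\rho\,\langle W,G_\Lambda\rangle].$$

The logistic loss has second derivative at most $1/4$. For $u>0$ we therefore have

$$-\lambda\le\mathcal L(M+uW)-\mathcal L(M)\le-uY+u^2\Gamma^2/8+2u\sqrt\lambda\,\Gamma+\lambda u^2\Gamma^2.$$

Taking $u=\sqrt\lambda/\Gamma$ gives $Y\le4\sqrt\lambda\,\Gamma=1$.

Now $\rho\le1$ always, and $\rho\ge1/2$ on accepted pairs. By (F4),

$$\mathbb E_A\langle h,v^A\rangle^{2t}\le t^t\big(2\langle h^2,x\rangle+2\langle h^2,x'\rangle\big)^t\le\tfrac12(4t)^t\big(\langle h^2,x\rangle^t+\langle h^2,x'\rangle^t\big).$$

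Substituting these bounds into $Y\le1$ proves (7). ∎

**Lemma A.2 (Prototypes).** *Prototype$(t)$ takes time $(dq)^{O(t)}$. If a product law $Q$ satisfies $\sum_x\min(P(x),Q(x))\ge e^{-t}$, then with probability at least $(dq)^{-O(t)}$ the output satisfies $\sum_i\mathrm{Hel}^2(Q_i,\hat Q_i)\le Ct$.*

*Proof.* The time bound holds because $J$, $\Gamma$ and the matrix dimensions are all at most $(dq)^{O(t)}$.

Put $k=e^t$, and let $\mu$ be $\min(P,Q)$ normalized to a probability law. Then $\mu\le kP$ and $\mu\le kQ$. Let $\theta\in\mathbb R^{dq}$ be the mean of $Q$, and put $\sigma(h)=\langle h^2,\theta\rangle$.

*Step 1. Define an ideal run.* In round $j$, condition the training on success. Then draw the pivot from $\mu$ conditioned on

$$U_j=\big\{c\in S_{j-1}:\ \mu\{x:M_j\text{ rejects }(c,x)\}\le2^{j-J-2}\big\}.$$

By Lemma A.1(a), a pair from $\mu\otimes\mu$ is rejected with probability at most $k^2/\Lambda_j=2^{j-J-4}$. So the inequality defining $U_j$ fails on $\mu$-mass at most $1/4$. By induction,

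$$\mu(U_j)\ge\tfrac14,\qquad \mu(S_j)\ge1-\sum_{i\le j}2^{i-J-2}\ge\tfrac12.$$

The ideal pivot law is therefore at most $4kP\,1_{S_{j-1}}$ and at most $4kQ$. The law of the actual run dominates $(8k)^{-J}$ times the law of the ideal run. As $(8k)^J\le(dq)^{O(t)}$, it suffices to show that the ideal run succeeds with constant probability.

*Step 2. Derive a moment recursion.* With expectation over the ideal run and an independent $x\sim P$, define

$$a_j(h)=\big(\mathbb E\,1_{S_j}(x)\langle h,x-\theta\rangle^{2t}\big)^{1/(2t)}.$$

Minkowski's and Hölder's inequalities give

$$\big(\mathbb E\,1_{S_{j-1}}(x)\langle h^2,x\rangle^t\big)^{1/t}\le\sigma(h)+a_{j-1}(h^2).$$

The first bound on the pivot law and (7) now give

$$\mathbb E\,1_{S_j}(x)\langle h,x-c_j\rangle^{2t}\le8k\Big(1+\Lambda_j(4t)^t\big(\sigma(h)+a_{j-1}(h^2)\big)^t\Big).$$

The second bound on the pivot law and (F4) give

$$\big(\mathbb E\langle h,c_j-\theta\rangle^{2t}\big)^{1/(2t)}\le C\big(\sqrt{t\sigma(h)}+t\big).$$

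Combine these two estimates by Minkowski's inequality and use $k^{1/t}=e$. For a universal $C_0\ge1$ and $\kappa_j=C_02^{J-j}t$, we obtain

$$a_j(h)^2\le\kappa_j\big(\sigma(h)+t+a_{j-1}(h^2)\big).\tag{8}$$

*Step 3. Solve the recursion.* We claim that, for all $h$,

$$a_j(h^2)\le\sigma(h)+9\kappa_j\,d^{2^{-j}}.$$

This holds for $j=0$ because $a_0(h^2)\le d$. For the inductive step, apply (8) and the hypothesis to $h^2$. Since $\sigma(h^2)\le\sigma(h)$, $\kappa_{j-1}=2\kappa_j$ and $t\le\kappa_j$,

$$a_j(h^2)^2\le2\kappa_j\sigma(h)+19\kappa_j^2d^{2^{1-j}}\le\big(\sigma(h)+9\kappa_jd^{2^{-j}}\big)^2.$$

This proves the claim. As $d^{2^{1-J}}\le2$, one more use of (8) gives

$$a_J(h)^2\le Ct\,(\sigma(h)+t)\quad\text{for all }h.\tag{9}$$

*Step 4. Pass to a single run.* Let $w(x)$ be the probability that $x\in S_J$ in the ideal run. The variable $Z=\sum_{x\in S_J}P(x)/w(x)$ has mean at most one, so $Z\le2$ with probability at least $1/2$. On this event, Cauchy–Schwarz gives, simultaneously for all $h$,

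$$\sum_{x\in S_J}P(x)\,|\langle h,x-\theta\rangle|^t\le\sqrt2\,a_J(h)^t.$$

Let $\bar\theta$ be the mean of $P(\cdot\mid S_J)$. Since $P(S_J)\ge1/(2k)$, Jensen's inequality and (9) yield

$$\langle h,\bar\theta-\theta\rangle^2\le Ct\,(\sigma(h)+t)\quad\text{for all }h.$$

Choose $h=(\bar\theta-\theta)/(\bar\theta+\theta)$ entrywise, with $0/0=0$. Then

$$\Delta:=\langle h,\bar\theta-\theta\rangle=\sum\frac{(\bar\theta-\theta)^2}{\bar\theta+\theta}\ge\sigma(h).$$

Hence $\Delta^2\le Ct(\Delta+t)$, and so $\sum(\sqrt{\bar\theta}-\sqrt\theta)^2\le\Delta\le Ct$.

Finally, empirical marginals from $n$ points of $S_J$ have expected total squared Hellinger error at most $dq/n$. So $O(kdq)$ fresh samples make that error at most one with constant probability. The triangle inequality completes the proof. ∎

**Lemma A.3 (Few Excitations).** *Let $\mu$ be any law, $\hat Q$ a product law, and $V_D$ the span of the functions (4). Then*

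$$\operatorname{dist}^2(\sqrt\mu,V_D)\le\frac2D\Big(\mathcal N(\mu)+\sum_i\mathrm{Hel}^2(\mu_i,\hat Q_i)\Big).$$

*Proof.* On $(\mathbb R^q)^{\otimes d}$, let $\Pi_i$ project the $i$th factor onto $\sqrt{\hat Q_i}$. Extend each $\sqrt{\hat Q_i}$ to an orthonormal basis. The resulting tensor basis diagonalizes $\sum_i(I-\Pi_i)$, and the eigenvalue counts the factors that differ from $\sqrt{\hat Q_i}$. Eigenvectors with eigenvalue at most $D$ lie in $V_D$. Thus

$$D\operatorname{dist}^2(\sqrt\mu,V_D)\le\sum_i\|(I-\Pi_i)\sqrt\mu\|^2\le\sum_i\mathbb E_\mu\mathrm{Hel}^2\big(\mu_i(\cdot\mid x_{-i}),\hat Q_i\big).$$

By the triangle inequality and (F1), the $i$th term is at most $2I_\mu(x_i;x_{-i})+2\,\mathrm{Hel}^2(\mu_i,\hat Q_i)$. ∎

**Lemma A.4 (Fitting).** *Fix $V$, and let $f_0\in\mathcal F$ be positive. With $\mathrm{poly}(N/\varepsilon)$ samples and operations, apart from evaluating $\psi$, one can compute a positive $\hat f\in\mathcal F$ with $\mathbb E\,\mathrm{Hel}^2(P,\hat f)\le C(\mathrm{Hel}^2(P,f_0)+\varepsilon)$. The computation does not use $f_0$.*

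*Proof.* Take $\lceil N^2/\varepsilon^2\rceil$ samples, with empirical mean $\hat{\mathbb E}$. Maximize $\hat{\mathbb E}\log f$ over $\mathcal F$ to within $\varepsilon$.

To do this efficiently, restrict to $\Sigma\succeq\varepsilon I/(4N)$. Mixing with $I/N$ shows that this costs at most $\varepsilon/2$. The objective is concave and its gradient then has norm at most $4N/\varepsilon$, so projected gradient ascent suffices. The output is positive because $V$ contains the constants.

For $f\in\mathcal F$, let $u_f=(f_0-f)/(f_0+f)\in[-1,1]$. Since $(f_0+\hat f)/2\in\mathcal F$ and $\log r\ge1-1/r$,

$$\hat{\mathbb E}u_{\hat f}\le\hat{\mathbb E}\log\frac{f_0+\hat f}{2\hat f}\le\varepsilon.$$

The subgraph of $u_f$ is $\{(x,r):(1-r)f_0(x)-(1+r)f(x)>0\}$. This is the positivity set of a function in a fixed space of dimension at most $N^2+1$. By (F6), $\mathbb E_Pu_{\hat f}\le\eta$ for a random $\eta\ge0$ with $\mathbb E\eta\le C\varepsilon$.

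Put $\Delta=\sum(f_0-\hat f)^2/(f_0+\hat f)$ and $\beta=\mathrm{Hel}(P,f_0)$. Then $\mathbb E_{f_0}u_{\hat f}=\Delta/2$ and $\mathbb E_{f_0}u_{\hat f}^2\le\Delta$. Write

$$P-f_0=(\sqrt P-\sqrt{f_0})^2+2\sqrt{f_0}\,(\sqrt P-\sqrt{f_0}).$$

Cauchy–Schwarz gives $\Delta/2\le\eta+\beta^2+2\beta\sqrt\Delta$. Hence $\mathrm{Hel}^2(f_0,\hat f)\le\Delta\le4\eta+20\beta^2$, and the triangle inequality finishes the proof. ∎

**Proof of Theorem 3.3.** Fix $P_0$ with $\mathrm{DTC}(P_0)\le R$, and put $\mathrm{opt}=\mathrm{Hel}^2(P,P_0)$. Apply (2) to $P_0$. Let $\mu_z$ be the conditional law given $z$, and $Q_z$ the product of its marginals. Define

$$L_z=\mathrm{KL}(\mu_z\|P_0)+\mathcal N(\mu_z),\qquad t_z=\lceil4L_z+7\rceil.$$

Then $\mathbb EL_z\le6R$ and $\mathbb Et_z\le32R$.

*Step 1. Most components receive a prototype.* The set $E=\{P_0>4P\}$ has $P_0(E)\le4\,\mathrm{opt}$. Call $z$ *good* if $t_z\le D$ and $\mu_z(E)\le1/4$. By Markov's inequality, this fails with probability at most $\varepsilon+16\,\mathrm{opt}$.

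We have $\mathrm{KL}(\mu_z\|Q_z)=\mathrm{TC}(\mu_z)\le L_z$. By (F2), each of the inequalities

$$\mu_z\le e^{4L_z+4}P_0,\qquad \mu_z\le e^{4L_z+4}Q_z$$

fails on $\mu_z$-mass at most $1/4$. For good $z$, both hold outside $E$ on mass at least $1/4$. Therefore

$$\sum_x\min(P(x),Q_z(x))\ge e^{-4L_z-4}/16\ge e^{-t_z}.$$

By Lemma A.2, except with probability $\varepsilon$, some run of Prototype$(t_z)$ returns $\hat Q$ with $\sum_i\mathrm{Hel}^2((Q_z)_i,\hat Q_i)\le Ct_z$.

*Step 2. The model contains a good approximation.* Let $\varphi_z$ be the projection of $\sqrt{\mu_z}$ onto $V$, and put $\eta=\mathbb E_z\|\sqrt{\mu_z}-\varphi_z\|^2$. Step 1 and Lemma A.3 give

$$\mathbb E\eta\le2\varepsilon+16\,\mathrm{opt}+\frac{C\,\mathbb Et_z}{D}\le C(\mathrm{opt}+\varepsilon).$$

The function $g=\mathbb E_z\varphi_z^2$ has mass $1-\eta$. The reverse triangle inequality in $L^2(z)$, applied at each $x$, gives $\|\sqrt g-\sqrt{P_0}\|^2\le\eta$.

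Multiply $g$ by $1-\varepsilon$ and spread the missing mass uniformly. The result is a positive $f_0\in\mathcal F$ with $\|f_0-g\|_1\le\eta+2\varepsilon$. Thus $\mathrm{Hel}^2(P,f_0)\le C(\mathrm{opt}+\eta+\varepsilon)$. Lemma A.4 gives the stated error after $\varepsilon$ is rescaled by a constant.

*Step 3. Bound the cost.* The space $V$ is spanned by $(dq)^{O(D)}$ functions, each a product over coordinates. Their inner products factorize, so $\psi$ can be computed from their Gram matrix in time $(dq)^{O(D)}$. The output is a linear combination of $(dq)^{O(D)}$ product functions, so its marginals can be computed in the same time. ∎

### A.3 Proofs for Section 3.3

**Lemma A.5.** *(a) Passing the coordinates through independent channels does not increase DTC. (b) Erasing each coordinate independently with probability $\gamma$ gives a string with DTC at most $\mathcal I_{1/2}/\gamma$.*

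*Proof.* (a) We have $\mathrm{DTC}(x)=\sum_{i<d}I(x_i;x_{>i}\mid x_{<i})$. By data processing, a channel on the last coordinate increases no term. DTC is symmetric, so this applies to each coordinate in turn.

(b) The entropy of the erasure pattern cancels, so the new DTC is $e(w)-we'(w)$ with $w=1-\gamma$. For $u\le1-\gamma$ we have $\min(u,1-u)\ge\gamma u$. Apply (5). ∎

**Proof of Theorem 3.4.** Put $\delta=0$ if $\mathcal I_p\le R$, and $\delta=\delta_p(R)$ otherwise. We may assume $\delta\le1/8$, since the bound is trivial otherwise.

Encode masks of rate $(1-\gamma)p$ and both views as one string over $2q+1$ symbols. Its $i$th entry is $(x_i,1)$ for $i\in A$, is $(x_i,2)$ for $i\in B$, and is blank otherwise. Let $P^+$ be its law. Let $P^-$ be its law when the second view comes from an independent sample.

*Step 1. Approximate $P^+$ by a law with small DTC.* Let $x^\circ$ keep each coordinate of $x$ with probability $2p$ and blank the others, and let $P^\circ$ be its law. Splitting $x^\circ$ along a uniform set $T$ produces views of $x$ of rate $p$. The probabilities of the blank patterns cancel in the optimal score. So the quantities $\mathcal I_{1/2}$ and $\delta_{1/2}(R)$ of $P^\circ$ equal $\mathcal I_p$ and $\delta_p(R)$.

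There is therefore a law $P_0^\circ$ within total variation $4\delta$ of $P^\circ$ with

$$\mathbb E_T\,\mathrm{KL}(P_0^\circ\|P^\circ_T\otimes P^\circ_{T^c})\le2R+17.$$

Indeed, take $P_0^\circ=P^\circ$ if $\mathcal I_p\le R$, and use Proposition 3.2 otherwise.

Now blank each coordinate with probability $\gamma$, and tag the surviving symbols by their membership in $T$. This maps $P^\circ$ to $P^+$, and it maps the laws $P^\circ_T\otimes P^\circ_{T^c}$, averaged over $T$, to $P^-$. Let $P_0^+$ be the image of $P_0^\circ$. Lemma A.5 and data processing give

$$\mathrm{TV}(P^+,P_0^+)\le4\delta,\qquad\mathrm{DTC}(P_0^+)\le\frac{2R+17}{\gamma},\qquad\mathrm{KL}(P_0^+\|P^-)\le2R+17.\tag{10}$$

*Step 2. Build the critic.* We can sample $P^+$ by masking unlabeled data. Theorem 3.3 gives $\hat f$ with $\mathbb E\,\mathrm{Hel}^2(P^+,\hat f)\le C\delta+\varepsilon$ within the stated cost. Set

$$\hat s(a,b)=\log\hat f(a\mid b),$$

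where conditioning always includes the masks. By (F3),

$$\eta:=\mathbb E_{A,B,b}\,\mathrm{Hel}^2\big(P(\cdot\mid b),\hat f(\cdot\mid b)\big)\le4\,\mathrm{Hel}^2(P^+,\hat f).\tag{11}$$

The task can be generated by drawing the masks, the candidates and $j^\star$, and then drawing $a\sim P(\cdot\mid b_{j^\star})$. If we instead draw $a\sim\hat f(\cdot\mid b_{j^\star})$, the joint law changes by squared Hellinger distance exactly $\eta$, whatever $K$ is. The posteriors of $j^\star$ under these two laws are $\pi^\star$ and $\pi^{\hat s}$. A second use of (F3) bounds their mean squared Hellinger distance by $4\eta$. Take expectations and rescale $\varepsilon$. ∎

### A.4 Proofs for Section 3.4

**Proof of Theorem 3.5(a).** Put $\tau^2=32\varepsilon$ and $\ell=\lfloor R/(16\tau^2)\rfloor$. For small $\varepsilon$ we have $\tau\le1/2$, $\ell\ge16$ and $d\ge\ell^2$.

Let $Q$ be the product law in which each coordinate equals $1$ with probability $1-\ell/d$ and is otherwise uniform on $\{2,\dots,q\}$. The *level* of a string is its number of entries different from $1$. By Chebyshev's inequality, the levels in $[\ell/2,3\ell/2]$ have total mass at least $3/4$. Each such level consists of equally likely strings, and their number is at least

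$$\Big(\frac{2d(q-1)}{3\ell}\Big)^{\ell/2}\ge n_0:=(dq)^{\ell/8}.$$

Pair the strings within each of these levels, leaving at most one unpaired. The pairs cover mass at least $1/2$. In each pair, multiply the two probabilities by $1+\tau$ and $1-\tau$, in an independent uniformly random order. Call the resulting law $P$.

Given $x_{-i}$, the law of $x_i$ is proportional to $Q_i\,r$ for a function $r$ with values in $[1-\tau,1+\tau]$. Its chi-square divergence from $Q_i$ is

$$\frac{\operatorname{Var}_{Q_i}r}{(\mathbb E_{Q_i}r)^2}\le\frac{16\tau^2\ell}{d}.$$

This bounds $I(x_i;x_{-i})$, so $\mathrm{DTC}(P)\le\mathcal N(P)\le R$.

With at most $n_0/4$ samples, any given pair is unobserved with probability at least $1/2$. Its order is then independent of the sample. At each of its two strings $x$, the expected squared error of any estimate of $\sqrt{P(x)}$ is at least

$$\tfrac14Q(x)\big(\sqrt{1+\tau}-\sqrt{1-\tau}\big)^2\ge\tfrac14Q(x)\tau^2.$$

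Summing gives average risk at least $\tau^2/16=2\varepsilon$. ∎

**Proof of Theorem 3.5(b).** We hide a linear code in random coordinates. This follows the usual Fourier method for statistical queries, as used by Chen and Moitra (2019).

Put $n=\lfloor R\rfloor$, $m=16n$ and $\ell=\lfloor c_1n\rfloor$, with $c_1$ a small constant. Draw $g_1,\dots,g_m$ uniformly from $\mathbb F_2^n$. Some nonempty set of at most $\ell$ of them sums to zero with probability at most $2^{-n}\sum_{j\le\ell}\binom mj\le1/4$. A random subset of rate $1/4$ fails to span with probability at most $2^n(7/8)^m\le2^{-n}$. We can therefore fix vectors with no such short dependence and with spanning failure probability at most $2^{1-n}$.

For an injection $\iota:[m]\to[d]$, define $P_\iota$ on $\{\pm1\}^d$ as follows. Draw $z$ uniformly from $\mathbb F_2^n$, set $x_{\iota(j)}=(-1)^{\langle g_j,z\rangle}$, and fill the other coordinates with independent uniform signs. Then $\mathcal I_{1/2}\le H(z)\le R$. Decoding $z$ from each view gives accuracy at least $1-5\cdot2^{-n}\ge0.9$.

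Let $|\phi(x,x')|\le1$. Its mean under $P_\iota^{\otimes2}$ differs from its uniform mean by a sum of at most $4^m$ Fourier coefficients $\hat\phi(\iota(U),\iota(U'))$. In each term, one of $U,U'$ has more than $\ell$ elements. For uniform $\iota$, the index of that term takes any given value with probability at most $\binom d\ell^{-1}$. By Parseval's identity, the mean absolute difference is at most

$$4^m\binom d\ell^{-1/2}\le d^{-3cR}.\tag{12}$$

Answer every query by its uniform mean. By (12), Markov's inequality and a union bound, all the answers are valid except with probability $d^{-cR}$ over $\iota$. The critic produced from these answers is independent of $\iota$ and has accuracy $1/2$ under the uniform law. Its accuracy is the mean of a bounded function of two samples, so (12) applies again. The average accuracy is at most $1/2+d^{-3cR}+d^{-cR}\le0.6$. ∎

## Appendix B. Omitted Proofs for Section 4

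**Proof of Theorem 4.1.** Keep the notation of Appendix A.3, and condition on $\hat f$. For the test view $a=x_A$ and the views $b_j=x_B^j$, put

$$g_j=\frac{P(a\mid b_j)}{P_A(a)},\qquad\hat g_j=\frac{\hat f(a\mid b_j)}{P_A(a)},\qquad\bar y=\mathbb E\big[\mathbb E[y\mid x_B]\,\big|\,x_A\big].$$

Given $a$ and the masks, the pairs $(g_j,y^j)$ are i.i.d., with $\mathbb Eg_j=1$ and $\mathbb Eg_jy^j=\bar y$.

*Step 1. Use the exact weights.* This is the truncation argument for importance sampling (Chatterjee and Diaconis, 2018). Let $L=e^{R/\varepsilon}$ and $g=P^+/P^-$. Since $P^-(g>L)\le1/L$, (10) and (F2) give

$$\mathbb E[g_j1\{g_j>L\}]=P^+(g>L)\le4\delta+20\varepsilon.$$

Truncating at $L$ shows that both $\mathbb E|\frac1m\sum_jg_jy^j-\bar y|$ and $\mathbb E|\frac1m\sum_jg_j-1|$ are at most

$$\zeta:=\sqrt{L/m}+2P^+(g>L)\le C(\delta+\varepsilon).$$

Let $\pi_j\propto g_j$, with $\pi$ uniform if all $g_j$ vanish. Then $\mathbb E|\sum_j\pi_jy^j-\bar y|\le2\zeta$. Both terms lie in $[-1,1]$, so their mean squared difference is at most $4\zeta$.

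*Step 2. Use the learned weights.* By (11), $\mathbb E(\sqrt{g_j}-\sqrt{\hat g_j})^2\le\eta$. Except with probability $2\zeta$, we have $\sum_jg_j\ge m/2$. On this event, normalizing the vectors $(\sqrt{g_j})$ and $(\sqrt{\hat g_j})$ gives

$$\mathrm{Hel}^2(\pi,\hat\pi)\le\frac8m\sum_j\big(\sqrt{g_j}-\sqrt{\hat g_j}\big)^2.$$

Together with (F1) and Step 1, this yields $\mathbb E(\hat y-\bar y)^2\le C(\zeta+\eta)$.

*Step 3. Compare with the Bayes predictor.* Conditional expectation is an orthogonal projection, and $A$ and $B$ have the same law. Hence

$$\mathbb E(\bar y-\mathbb E[y\mid x])^2=\mathbb E(\bar y-\mathbb E[y\mid x_A])^2+\mathrm{gap}(y)\le2\,\mathrm{gap}(y).$$

The excess risk equals $\mathbb E(\hat y-\mathbb E[y\mid x])^2$, which is at most $4\,\mathrm{gap}(y)+C(\zeta+\eta)$. Average over $\hat f$ and rescale $\varepsilon$. ∎

## Appendix C. Useful Lemmas

**(F1)** For probability laws,
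$$\mathrm{Hel}^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le\|P-Q\|_1\le2\,\mathrm{Hel}(P,Q).$$
The first two inequalities hold for all nonnegative vectors. Also,
$$\mathrm{Hel}^2(P,Q)\le\mathrm{KL}(P\|Q)\le\big(2+\log\max(P/Q)\big)\mathrm{Hel}^2(P,Q).$$

**(F2)** For laws $\mu,\nu$, Markov's inequality gives $\mathbb E_\mu(\log\frac\nu\mu)_+\le1$. Hence $\mathbb E_\mu(\log\frac\mu\nu)_+\le\mathrm{KL}(\mu\|\nu)+1$. For any event $E$, data processing gives $\mu(E)\log\frac1{\nu(E)}\le\mathrm{KL}(\mu\|\nu)+\log2$.

**(F3)** For joint laws $P,Q$ of $(u,v)$,
$$\mathbb E_{u\sim P}\mathrm{Hel}^2\big(P(\cdot\mid u),Q(\cdot\mid u)\big)\le4\,\mathrm{Hel}^2(P,Q).$$
Indeed, the left side is the squared distance from $P$ to $P(u)Q(v\mid u)$, and the latter law is within $\mathrm{Hel}(P,Q)$ of $Q$.

**(F4)** For independent uniform signs $\epsilon_i$, $\mathbb E(\sum_i\epsilon_i\alpha_i)^{2t}\le t^t(\sum_i\alpha_i^2)^t$ (Khintchine). A sum of independent centered variables bounded by $2$, with total variance at most $\sigma$, has $L^{2t}$ norm at most $C(\sqrt{t\sigma}+t)$ (Bernstein).

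**(F5)** Consider a convex objective on a closed convex set of radius $r$, with unbiased stochastic gradients of norm at most $L$. Then $n$ steps of averaged projected stochastic gradient descent have expected excess loss $O(rL/\sqrt n)$.

**(F6)** Positivity sets of functions in an $N$-dimensional vector space have VC dimension at most $N$. For $[-1,1]$-valued functions whose subgraphs have VC dimension at most $N$, the expected largest deviation between empirical and population means from $n$ samples is $O(\sqrt{N/n})$ (van der Vaart and Wellner, 1996).
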